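# Second-Order Probabilistic Analysis of a Min-Max Location Problem

Claude

*Autonomous unpublished manuscript*

KEY WORDS: Location problems, K-center problem, honeycomb heuristic, probabilistic analysis of algorithms, domination number.

## Abstract

We study the choice of $K$ centers among $n$ independent uniform points of the unit square, so as to minimize the largest distance from a point to its nearest center. Let $\rho_K$ be the circumradius of a regular hexagon of area $1/K$, and suppose that $K/\sqrt n\to\infty$ and $K/n\to0$. We show that, with probability tending to 1, the optimum lies between $\rho_K-0.44/\sqrt n$ and $\rho_K-0.19/\sqrt n$. The first bound limits what any algorithm can gain over the honeycomb. The second is attained by a sweep heuristic in expected time $O(n\log n)$. In the same range, the honeycomb heuristic is asymptotically optimal for this objective if and only if $K=o(n/\log n)$.

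## 1. Introduction

Let $P$ be a set of $n$ points in the plane. We wish to select at most $K$ of them as centers, making the largest distance from a point of $P$ to its nearest center as small as possible. This is the *$K$-center problem*, and we write $R(K)$ for its optimum. In the *free* version the centers may be placed anywhere; its optimum is $R^\circ(K)\le R(K)$. Throughout, the points are independent and uniform in the unit square.

For the sum of the distances, Papadimitriou [Pa] introduced the honeycomb heuristic: tile the square with about $K$ regular hexagons, and take the point of $P$ nearest to the middle of each. His analysis covers growth rates of $K$ between $\log n$ and $n/\log n$. The min-max version appears among his closing problems. Its NP-hardness is treated in [MS], and Zemel [Ze] extended the honeycomb analysis to it, again for $K=o(n/\log n)$. For growing $K$ in this range the optimum is asymptotic to
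$$\rho_K=\Big(\frac{2}{3\sqrt3\,K}\Big)^{1/2},$$
the value suggested by Kershner's covering theorem [Ke]. Equivalently, one may ask for the domination number of a random geometric graph. Its leading term is studied in [BLMPP] and, for arbitrary diverging average degree, in [MP].

These results leave two questions. Is the barrier at $n/\log n$ real? And how much can be gained by examining the points before laying out the centers? Comparison with a covering of the whole square cannot answer the second question. That comparison has an error of order $\sqrt{\log n/n}$, the radius of the largest empty disc, and the gain turns out to be smaller. To our knowledge, neither the order nor the sign of $R(K)-\rho_K$ was known.

Except in Corollary 2, we assume that
$$K/\sqrt n\to\infty,\qquad K/n\to0. \tag{$*$}$$
The first condition makes the effect of the boundary negligible. Under $(*)$ we prove that, with probability $1-o(1)$,
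$$0.19\le\sqrt n\,\big(\rho_K-R(K)\big)\le0.44,\qquad 0.38\le\sqrt n\,\big(\rho_K-R^\circ(K)\big)\le0.99 .$$
Thus even centers confined to $P$ do strictly better than the ideal honeycomb, by an amount of order exactly $n^{-1/2}$.

Section 2 contains the lower bounds on the optimum. A direct union bound over the positions of the centers would lose a factor $\sqrt{\log(n/K)}$. We avoid this by observing that a center has two coordinates, while a triangulation has two triangles per vertex. The circumradii of the triangles can therefore serve as coordinates, and they also measure the regions that must be free of points.

In Section 3 the same observation gives an algorithm. It places the centers one by one, each time making two circumradii as large as the points allow. The resulting errors propagate by a wave equation, which can be damped at negligible cost. In Section 4 we determine the error of the honeycomb heuristic and show that the barrier $n/\log n$ is real for it. Section 5 treats domination numbers and linear growth of $K$, and Section 6 lists what remains open.

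Some of the ideas are borrowed. Bounding the areas of triangles by their circumradii is a classical route to Kershner's theorem [FT]. For qualitative results saying that nearly optimal arrangements are nearly hexagonal, see [Gr]. The flexibility of tilings whose faces have equal circumradii is familiar from the theory of isoradial graphs [KS].

## 2. The Lower Bound

The following change of scale is used in this Section and the next. Fix a constant $\beta>0$, put $r=\rho_K-\beta/\sqrt n$, and magnify the picture by $1/r$. The question is then whether $K$ unit discs can cover $P$. The square now has side $\Lambda=1/r$, and the density of the points is $\lambda=n/\Lambda^2$. Let $\sigma=\lambda^{-1/2}$, and let $A=3\sqrt3/4$ be the largest area of a triangle of circumradius 1. By $(*)$,
$$\Lambda^2=2AK(1+\beta\sigma)^2,\qquad \lambda\to\infty,\qquad \sigma\Lambda\to\infty. \tag{1}$$

We index the triangular lattice of circumradius 1 by pairs $v=(i,j)$:
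$$z_v=i\big(\tfrac{\sqrt3}2,\tfrac32\big)+j\big(\tfrac{\sqrt3}2,-\tfrac32\big).$$
The *predecessors* of $v$ are $v^0=(i-1,j-1)$, $v^+=(i,j-1)$ and $v^-=(i-1,j)$. Each lattice triangle is $T_v^\pm=(v,v^0,v^\pm)$ for exactly one $v$ and one sign.

Logarithms are natural. Define
$$\kappa_1=\tfrac1{10}\log 81.2=0.4396\ldots,\qquad \kappa_2=\tfrac15+\tfrac1{10}\log\tfrac{8120}{\pi}=0.9857\ldots$$

**Theorem 1** Assume $(*)$. For every fixed $\beta>\kappa_1$ we have $R(K)>\rho_K-\beta/\sqrt n$ with probability $1-o(1)$. For every fixed $\beta>\kappa_2$ the same holds for $R^\circ(K)$.

We identify opposite sides of the square, so that $P$ becomes a periodic set; this only makes it easier to cover. Put
$$m=\lceil\log^2\lambda\rceil,\qquad \delta=\lambda^{-1/5}.$$
A *$\tau$-array* is a family of points $c_v$, $v\in\{0,\dots,m\}^2$, in which each of the $2m^2$ triangles $T_v^\pm$ ($1\le i,j\le m$) has all its sides within $\tau$ of $\sqrt3$ and is oriented as in the lattice. We use only $\tau=\delta$ and $\tau=2\delta$. Such an array is within $O(m^2\delta)=o(1)$ of a rigid copy of a piece of the lattice, and its diameter is $O(m)=o(\Lambda)$.

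Let a triangle $T$ of an array have circumcenter $o$ and circumradius $R_T$, and let $e_1,e_2,e_3$ be the unit vectors from $o$ towards its vertices. For $1\le t\le1+\sigma$ define
$$\xi_t(T)=\tfrac12(R_T^2-t^2),\qquad H_t(T)=\{x:(x-o)\cdot e_k<R_T-t,\ k=1,2,3\}.$$
We call $H_t(T)$ the *hole* of $T$. Its points are farther than $t$ from all three vertices. If $\xi_t(T)>0$, the hole is a triangle of inradius $R_T-t=(1+O(\delta))\xi_t(T)$, and so has area at least $(3\sqrt3-O(\delta))\xi_t(T)^2$. It lies within $O(\delta)$ of $o$, so the holes of an array are disjoint on the torus.

Write $s_+=\max(s,0)$. For large $\lambda$, the probability that the holes of a given array miss $n-(m+1)^2$ independent uniform points is therefore at most
$$\exp\Big(-5.19\sum_T(\xi_t(T)/\sigma)_+^2\Big). \tag{2}$$
Here we used $3\sqrt3>5.19$ and $m^2=o(n)$.

We shall need two Lemmas. Let $\psi(s)=\exp(5s-5.19\,s_+^2)$.

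**Lemma 1** Let $1\le t\le1+\sigma$, and let $E$ be a region of area $O(1)$. For large $\lambda$, the integral of $\prod_T\psi(\xi_t(T)/\sigma)$ over all $2\delta$-arrays with $c_{00}\in E$ is at most $e^{O(m)}(81.2\,\sigma^2)^{m^2}$.

**Proof** Completing the square gives
$$Z:=\int_{-\infty}^{\infty}\psi(s)\,ds\le\tfrac15+\sqrt{\pi/5.19}\;e^{25/20.76}<2.795 .$$
For a triangle with vertices $c_1,c_2,c_3$, differentiation of $|c_k-o|=R_T$ gives $e_k\cdot(dc_k-do)=dR_T$. Average these equations with the barycentric coordinates of $o$ as weights. The term $do$ cancels, and
$$dR_T=\sum_k\big(\tfrac13+O(\delta)\big)\,e_k\cdot dc_k. \tag{3}$$

Now let $v=(i,j)$ with $i,j\ge1$, and fix the positions of its predecessors. Then $c_v$ is confined to a disc of radius $O(\delta)$. The vectors $e_k$ that point to $c_v$ in $T_v^+$ and in $T_v^-$ form an angle of $60^\circ+O(\delta)$. By (3), the derivative of the map
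$$c_v\mapsto\big(\xi_t(T_v^+),\xi_t(T_v^-)\big)$$
on this disc is within $O(\delta)$ of a constant matrix whose determinant has absolute value $\frac19\sin60^\circ=1/(6\sqrt3)$. The map is thus one-to-one. The integral over $c_v$ of the two corresponding factors is at most
$$(6\sqrt3+O(\delta))\,\sigma^2Z^2<81.2\,\sigma^2.$$

Integrate out these $m^2$ points in reverse lexicographic order. There remain the $2m+1$ points with $i=0$ or $j=0$. One lies in $E$, and each of the others is within distance 2 of the preceding point on its side of the array. They contribute $e^{O(m)}$. $\square$

Fix $\kappa$ with $\kappa_1<\kappa<\beta$, or with $\kappa_2<\kappa<\beta$ in the free case. Divide the torus into equal square *cells* of side between $1/2$ and 1. Call a cell *exceptional* if it contains the point $c_{00}$ of a $\delta$-array such that:

(a) the average of $\xi_1(T)$ over the triangles of the array is at least $\kappa\sigma$;

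(b) for each triangle $T$, every point of $P$ within $1/10$ of its circumcenter is within distance 1 of a vertex of $T$;

(c) all points of the array belong to $P$.

In the free case we omit (c).

**Lemma 2** A given cell is exceptional with probability at most $e^{-cm^2}$, where $c>0$ is a constant and $\lambda$ is large.

**Proof** Suppose first that (c) is required. Let $Y$ be the sum of $\exp(5\sum_T\xi_1(T)/\sigma)$ over all $\delta$-arrays of points of $P$ that start in the cell and have no point of $P$ in their holes $H_1(T)$. If the cell is exceptional, then $Y\ge e^{10\kappa m^2}$. On the other hand, (2) and Lemma 1 give
$$\mathcal E(Y)\le\lambda^{(m+1)^2}e^{O(m)}(81.2\,\sigma^2)^{m^2}=81.2^{\,m^2}e^{o(m^2)},$$
because $m\log\lambda=o(m^2)$. Markov's inequality finishes this case, since $10\kappa>\log81.2$.

In the free case take $t=1+\sigma/10$. Let $Y$ be the *integral* of $\exp(5\sum_T\xi_t(T)/\sigma)$ over all $2\delta$-arrays that start within distance 1 of the cell and have no point of $P$ in their holes $H_t(T)$. By (2) and Lemma 1,
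$$\mathcal E(Y)\le e^{O(m)}(81.2\,\sigma^2)^{m^2}.$$

Suppose that some $\delta$-array satisfies (a) and (b), and move each of its points arbitrarily by at most $\sigma/10$. The result is a $2\delta$-array. A point in one of its holes $H_t$ is within $O(\delta)$ of the old circumcenter and farther than 1 from the three old vertices. By (b), it is not in $P$. By (a) and (3), the average of $\xi_t$ over the new array is at least $(\kappa-\frac15-o(1))\sigma$. Hence
$$Y\ge(\pi\sigma^2/100)^{(m+1)^2}\exp\big(10m^2(\kappa-\tfrac15-o(1))\big).$$
Markov's inequality applies again, since $10(\kappa-\frac15)>\log(8120/\pi)$. $\square$

**Proof of Theorem 1** Divide the torus also into equal *small squares* of side between $\frac12\sigma\log\lambda$ and $\sigma\log\lambda$. Each is empty with probability at most $\exp(-\frac14\log^2\lambda)$. By this, Lemma 2 and Markov's inequality, with probability $1-o(1)$ there are at most $\Lambda^2/\lambda$ empty small squares and at most $\Lambda^2/\lambda$ exceptional cells. We assume this from now on.

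Suppose that at most $K$ centers cover $P$ with unit discs. Add the midpoints of the empty small squares, and call the resulting set $X$. It has $N\le K+\Lambda^2/\lambda$ points. Every point of the torus is within $1+\omega$ of $X$, where $\omega=2\sigma\log\lambda$.

Take a periodic Delaunay triangulation of $X$. It has $2N$ triangles per period, all of circumradius at most $1+\omega$. By (1), their average area is
$$\bar A=\frac{\Lambda^2}{2N}\ge A\big(1+2\beta\sigma-o(\sigma)\big). \tag{4}$$
Define the *slack* of a triangle by
$$s(T)=A(1+\omega)^2-\operatorname{area}(T)\ge0 .$$
By (4), the average slack is $O(\omega)$. Also $N=\Theta(\Lambda^2)$, since $\bar A\le A(1+\omega)^2$.

Call a triangle *regular* if its sides are within $\delta$ of $\sqrt3$. A triangle with angles $\alpha_1,\alpha_2,\alpha_3$ has area $2R_T^2\sin\alpha_1\sin\alpha_2\sin\alpha_3$, and the product of sines has a unique, nondegenerate maximum at the equilateral triangle. Since $\omega=o(\delta)$, an irregular triangle has slack $\Omega(\delta^2)$. So only $O(N\omega/\delta^2)$ triangles are irregular.

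Call a point of $X$ *good* if its cell is not exceptional, and within distance $3m$ of it there is neither an added point nor a vertex of an irregular triangle. A point of $X$ incident only to regular triangles is at least $\sqrt3-\delta$ from every other point of $X$, because nearest neighbors are joined by Delaunay edges. Each irregular triangle, added point or exceptional cell therefore spoils $O(m^2)$ such points. The fraction of points that are not good is
$$O\big(m^2(\omega/\delta^2+1/\lambda)\big)=o(\sigma/\omega).$$

Around a good point all angles are $60^\circ+O(\delta)$, so all vertices have degree six. The good point is thus the corner $c_{00}$ of six $\delta$-arrays of Delaunay triangles, one for each choice of the edge $c_{00}c_{10}$. These arrays consist of original centers, so they satisfy (c) when it is required.

They also satisfy (b). Indeed, a center covering a point within $1/10$ of the circumcenter of $T$ is within $1.1$ of that circumcenter. It is then within $1.2$ of some vertex of $T$, and by the separation just noted it must be that vertex.

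Consequently none of these arrays satisfies (a). Since $\operatorname{area}(T)\le AR_T^2=A(1+2\xi_1(T))$, the average slack in each of them is at least
$$s_0=A(1+\omega)^2-A(1+2\kappa\sigma),\qquad 0<s_0=O(\omega).$$

An array of Delaunay triangles is determined by one of its triangles, the position of that triangle ($2m^2$ choices), and the labelling of its vertices (3 choices). So each triangle lies in at most $6m^2$ of our arrays. Slacks are nonnegative, and summing over the arrays gives
$$6m^2\sum_Ts(T)\ \ge\ 6N\big(1-o(\sigma/\omega)\big)\cdot2m^2s_0 .$$
The average slack of all $2N$ triangles is therefore at least $s_0-o(\sigma)$. This means $\bar A\le A(1+2\kappa\sigma+o(\sigma))$, which contradicts (4) because $\kappa<\beta$. $\square$

## 3. The Sweep Heuristic

We now show that a gain of order $n^{-1/2}$ can be achieved. Let
$$\nu=\int_0^\infty e^{-3\sqrt3\,s^2}\,ds=\frac12\Big(\frac{\pi}{3\sqrt3}\Big)^{1/2}=0.3887\ldots$$
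Put $\mu=\nu/2$ if the centers must belong to $P$, and $\mu=\nu$ in the free case. Fix $0<\beta<\mu$ and scale as in (1). Our parameters are
$$\epsilon=1/\log\lambda,\qquad \eta=\epsilon^6,\qquad \theta=1-\eta,\qquad R_*=1+(\mu-2\epsilon)\sigma .$$

The *sites* are the points $R_*z_v$. They form a lattice slightly too sparse for unit discs to cover the plane. The center belonging to $v$ will be placed at $R_*z_v+\sigma u_v$, and we call $u_v=(p_v,q_v)$ its *displacement*.

Let $T$ be a triangle of sites, with midpoint $o$, unit vectors $e_k$ from $o$ to its vertices, and displacements $u_k$ at those vertices. Define
$$G(T)=\{w:\ w\cdot e_k<\mu-\epsilon+u_k\cdot e_k,\ k=1,2,3\},\qquad h(T)=\mu-\epsilon+\tfrac13\sum_ku_k\cdot e_k .$$
If $h(T)>0$, then $G(T)$ is an equilateral triangle of inradius $h(T)$ and area $3\sqrt3\,h(T)^2$. Otherwise it is empty.

**Lemma 3** Suppose that $|u_k|\le\epsilon^{-29}$ for $k=1,2,3$, and that $\lambda$ is large. Then every point of $T$ farther than 1 from all three centers lies in $o+\sigma G(T)$.

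**Proof** Let $x\in T$ be at distance $s$ from $o$, and let $z$ be the vertex of $T$ nearest to $x$. Then $x$ lies in the disc with diameter $oz$, and the angle $\phi$ between $x-o$ and $z-o$ is at most $60^\circ$. Hence $s\le R_*\cos\phi$, and
$$|x-z|^2=R_*^2-2R_*s\cos\phi+s^2\le R_*^2-R_*s/2\le(R_*-s/4)^2 .$$
So an uncovered point has the form $x=o+\sigma w$ with $|w|=O(\epsilon^{-29})$. Its distance from the $k$-th center is
$$R_*+\sigma(u_k-w)\cdot e_k+O(\sigma^2\epsilon^{-58}).$$
The error term is $o(\sigma\epsilon)$. If all three distances exceed 1, then $w\in G(T)$. $\square$

Write $h_v^\pm=h(T_v^\pm)$. In $T_v^\pm$ the unit vectors towards $v$, $v^0$ and $v^\pm$ are $(\frac{\sqrt3}2,\mp\frac12)$, $(-\frac{\sqrt3}2,\mp\frac12)$ and $(0,\pm1)$. Therefore
$$\begin{aligned}3(h_v^--h_v^+)&=q_v+q_{v^0}-q_{v^+}-q_{v^-},\\ 3(h_v^++h_v^--2\mu+2\epsilon)&=\sqrt3\,(p_v-p_{v^0})+q_{v^+}-q_{v^-}.\end{aligned} \tag{5}$$
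Once the predecessors are placed, $u_v\mapsto(h_v^+,h_v^-)$ is an affine bijection that multiplies areas by $1/(6\sqrt3)$. As $h_v^\pm$ grows, $G(T_v^\pm)$ runs through a nested family of triangles with a common apex.

Cut the lattice into rhombic *blocks* with $L=\lfloor\min(\lambda,\Lambda/10)\rfloor$ edges on a side. Note that $\sigma L\to\infty$. Within a block we use indices $0\le i,j\le L$. Sites with $i=0$ or $j=0$ get displacement zero and receive no center from this block. The others are *swept* in lexicographic order, as follows.

- Compute two corrections $f_v^+,f_v^-$ from
$$\begin{aligned}3(f_v^+-f_v^-)&=(1-\theta^2)q_{v^0}-(1-\theta)(q_{v^+}+q_{v^-}),\\ 3(f_v^++f_v^-)&=\sqrt3\,\eta^5p_{v^0}.\end{aligned} \tag{6}$$
- For each sign, find the largest value $\zeta_v^\pm$ of $h_v^\pm$ for which $o+\sigma G(T_v^\pm)$ contains no point of $P$.
- For a proposed center put $\ell_v^\pm=\zeta_v^\pm-\epsilon-f_v^\pm-h_v^\pm$. Among the points of $P$ with $\ell_v^+,\ell_v^-\ge0$, choose one minimizing $\ell_v^++\ell_v^-$. In the free case, choose the position with $\ell_v^+=\ell_v^-=0$.

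The second step looks only within distance $1/10$ of the midpoint of the triangle, and the third only within $1/10$ of the site. If a search fails, the block is abandoned. We say that the sweep *succeeds* if it is completed and covers every point of $P$ in the triangles $T_v^\pm$ with $i,j\ge2$.

**Lemma 4** If $P$ is replaced by a Poisson process of intensity $\lambda$ in the plane, the sweep of a block succeeds with probability at least $1-\exp(-c\log^2\lambda)$, for a constant $c>0$ and large $\lambda$.

**Proof** The discs of radius $1/10$ around the sites and the midpoints of the triangles are disjoint. Extend the points in each disc to a separate Poisson process on the whole plane, independently for different discs. Consider the *ideal* sweep, in which each search uses its own process and has no limit on distance. In the coordinates $w$ and $u$, all these processes have intensity 1.

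Condition on everything that precedes step $v$. Then
$$\operatorname{prob}(\zeta_v^\pm>s)=e^{-3\sqrt3s^2},\qquad\text{so}\qquad\mathcal E(\zeta_v^\pm)=\nu .$$
Given also $\zeta_v^\pm$, the candidates for the center form a Poisson process of intensity $6\sqrt3$ in the coordinates $(\ell^+,\ell^-)$. The part of the positive quadrant with $\ell^++\ell^-\le s$ has area $s^2/2$. So for the chosen point, $\ell_v^++\ell_v^-$ has the same distribution as $\zeta_v^\pm$. By symmetry, $\mathcal E(\ell_v^\pm)=\nu/2$.

In both versions of the problem, then, $g_v^\pm=\zeta_v^\pm-\ell_v^\pm$ has mean $\mu$. The conditional law of $(g_v^+,g_v^-)$ does not depend on the past. It follows that the pairs
$$a_v=3(g_v^--g_v^+),\qquad b_v=3(g_v^++g_v^--2\mu)$$
are independent for different $v$, have mean zero, and have sub-Gaussian tails with absolute constants.

Substitute $h_v^\pm=g_v^\pm-\epsilon-f_v^\pm$ and (6) into (5). We obtain
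$$\begin{aligned}q_v-\theta q_{v^+}-\theta q_{v^-}+\theta^2q_{v^0}&=a_v,\\ \sqrt3\,\big(p_v-(1-\eta^5)p_{v^0}\big)&=b_v-q_{v^+}+q_{v^-}.\end{aligned} \tag{7}$$
Set $a,b,p,q$ equal to zero whenever $i\le0$ or $j\le0$. The solution of (7) is
$$q_{ij}=\sum_{k,l\ge0}\theta^{k+l}a_{i-k,j-l},$$
$$\sqrt3\,p_{ij}=\sum_{k\ge0}(1-\eta^5)^k\big(b_{i-k,j-k}-q_{i-k,j-k-1}+q_{i-k-1,j-k}\big).$$

For a linear combination $F$ of the $a$'s and $b$'s, let $\|F\|$ be the Euclidean norm of its coefficient vector. The first formula gives
$$\|q_v\|\le\eta^{-1},\qquad\|q_{v^\pm}-\theta q_{v^0}\|\le\eta^{-1/2},$$
the latter because the difference is a single geometric sum. The coefficients of $q_v$ add up to at most $\eta^{-2}$. Applying the inequality $\|x*y\|_2\le\|x\|_2\|y\|_1$ for convolutions to the second formula gives
$$\|\sqrt3\,p_v\|\le\eta^{-5/2}(1+2\eta^{-2})\le3\eta^{-9/2}.$$

The right side of the first equation in (6) equals
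$$\eta\,\big[\eta q_{v^0}-(q_{v^+}-\theta q_{v^0})-(q_{v^-}-\theta q_{v^0})\big].$$
Both right sides in (6) therefore have norm at most $3\eta^{1/2}$, and so $\|f_v^\pm\|\le\eta^{1/2}=\epsilon^3$.

Hoeffding's inequality for independent centered sub-Gaussian variables [Vs, Theorem 2.6.3] gives
$$\operatorname{prob}\big(|F|>\|F\|\log\lambda\big)\le2\exp(-c'\log^2\lambda).$$
There are at most $\lambda^2$ swept sites. Hence, with the probability claimed in the Lemma, all of them satisfy
$$|f_v^\pm|\le\epsilon^2,\qquad|u_v|=O(\epsilon^{-28}),\qquad\zeta_v^\pm,\ \ell_v^\pm\le\epsilon^{-1}.$$

On this event every region searched lies within $O(\sigma\epsilon^{-28})=o(1)$ of the middle of its disc, so the actual sweep agrees with the ideal one. Moreover $\epsilon+f_v^\pm>0$, which gives $h_v^\pm\le\zeta_v^\pm$. The sets $o+\sigma G(T_v^\pm)$ thus contain no point of $P$, and Lemma 3 shows that the sweep succeeds. $\square$

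The complete heuristic is the following.

- In the blocks meeting the square, add auxiliary points outside the square, drawn from an independent Poisson process of intensity $\lambda$.
- Sweep each of these blocks, and discard all centers outside the square.
- Lay down a grid of squares of diameter 1. From each grid square that still contains an uncovered point of $P$, add one such point as a center.

**Theorem 2** Assume $(*)$ and fix $0<\beta<\nu/2=0.1943\ldots$. In expected time $O(n\log n)$, the sweep heuristic finds a subset of $P$ that covers $P$ with radius $\rho_K-\beta/\sqrt n$ and has at most $K$ elements with probability $1-o(1)$. With free centers the same holds for every fixed $0<\beta<\nu$.

**Proof** The last step guarantees that $P$ is covered, so we need only count the centers.

The points examined in one block lie in a region that occupies a fraction $a\le1/2$ of the square. Our $n$ points can be viewed as a Poisson process conditioned on its size. Within that region, their law therefore has a density relative to the Poisson law that is at most
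$$\max_k\frac{\operatorname{prob}(\mathrm{Poisson}((1-a)n)=k)}{\operatorname{prob}(\mathrm{Poisson}(n)=n)}=O(1).$$
So the failure bound of Lemma 4 remains valid up to a constant factor. The blocks have total area $O(\Lambda^2)$. By Markov's inequality, with probability $1-o(1)$ the unsuccessful ones have total area at most $\Lambda^2/\lambda$.

The sweep leaves at most one center per site, hence at most $\Lambda^2/(2AR_*^2)+O(\Lambda)$ centers in the square. A point still uncovered lies in an unsuccessful block, or within distance $O(1)$ of the boundary of a block or of the square. The last step thus adds $O(\Lambda^2/\lambda+\Lambda^2/L+\Lambda)$ centers, and this is $o(\sigma K)$. By (1), the total is at most
$$K\,\frac{(1+\beta\sigma)^2}{R_*^2}+o(\sigma K)=K\big(1-2(\mu-\beta)\sigma+o(\sigma)\big)<K .$$

As for time, count arithmetic operations and random draws at unit cost. There are $O(n)$ auxiliary points in expectation. After sorting the points into buckets, each takes part in at most one search and is compared with $O(1)$ centers. $\square$

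## 4. The Honeycomb Heuristic

We return to the unit square. The heuristic of [Pa] omits the hexagons that cross the boundary. For the min-max objective they should be kept, so we use the following version.

Fix, independently of $P$, a tiling by regular hexagons of circumradius $\rho'=\rho_K+O(1/K)$ such that at most $K$ of them meet the square. Comparing areas shows that $\rho'\ge\rho_K$. The *targets* are the midpoints of these hexagons, projected onto the square if they lie outside it. For each target choose the nearest point of $P$. Let $R_H$ be the radius with which the chosen points cover $P$.

**Theorem 3** Assume $(*)$. There are constants $c,C>0$ such that, with probability $1-o(1)$,
$$c\,\min\Big(\sqrt{\tfrac{\log n}{n}},\ \rho_K\Big)\le R_H-\rho_K\le C\sqrt{\tfrac{\log n}{n}} .$$
In particular, $R_H/R(K)\to1$ in probability if and only if $K=o(n/\log n)$.

**Proof** Every point of the square is within $\rho'$ of a target. By a union bound, with probability $1-o(1)$ every target has a point of $P$ within $O(\sqrt{\log n/n})$. Since $1/K=o(n^{-1/2})$, this proves the upper bound.

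For the lower bound put $s=\frac1{10}\min(\sqrt{\log n/n},\rho')$, so that $ns^2\to\infty$. Choose $\Omega(K)$ vertices of the tiling, at distance at least $30\rho'$ from each other and from the boundary. Let $o$ be one of them, and let $z_k=o+\rho'e_k$, $k=1,2,3$, be the adjacent targets. Consider the following event.

(i) Some point $x\in P$ is within $s/10$ of $o$.

(ii) For each $k$, there are points of $P$ within $s$ of $z_k$, and all of them are within $s/10$ of $z_k+0.8\,s\,e_k$.

(iii) Every other target within $10\rho'$ of $o$ has a point of $P$ within $s$.

On this event the centers chosen for the $z_k$ are at least $\rho'+0.6s$ from $x$. The targets in (iii) are at least $2\rho'$ from $o$, so their centers are at least $2\rho'-1.1s$ from $x$.

Finally, let $z$ be a target at distance $D>10\rho'$ from $o$. The point of the segment $oz$ at distance $5\rho'$ from $o$ is within $\rho'$ of a target to which (iii) applies. So $z$ has a point of $P$ within $D-3.9\rho'$, and its center is at least $3.9\rho'$ from $o$. Altogether, the event implies $R_H\ge\rho'+0.6s$.

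For a Poisson process of intensity $n$, the events at the chosen vertices are independent. Each has probability at least
$$(1-o(1))\,e^{-3\pi ns^2}\ge\tfrac12n^{-3\pi/100}.$$
Since $K\ge\sqrt n$, the probability that none occurs is $\exp(-\Omega(n^{0.4}))$. Conditioning on exactly $n$ points multiplies this by $O(\sqrt n)$, which proves the lower bound.

The last assertion follows because $R(K)/\rho_K\to1$ in probability, by Theorems 1 and 2. $\square$

## 5. Domination and the Linear Case

Join two points of $P$ when their distance is at most $r$, and let $\Gamma(r)$ be the least size of a dominating set in the resulting graph. Then $R(K)\le r$ if and only if $\Gamma(r)\le K$.

**Corollary 1** If $nr^2\to\infty$ and $nr^4\to0$, then with probability $1-o(1)$
$$1-\frac{0.88}{r\sqrt n}\ \le\ \frac{3\sqrt3}{2}\,r^2\,\Gamma(r)\ \le\ 1-\frac{0.38}{r\sqrt n}.$$

**Proof** For a constant $c$, let $K$ be the integer part of $\frac{2}{3\sqrt3r^2}\big(1-\frac{c}{r\sqrt n}\big)$. Then $(*)$ holds, and $\rho_K=r+(c/2+o(1))/\sqrt n$. Apply Theorem 1 with $c=0.88$ and Theorem 2 with $c=0.38$. $\square$

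**Corollary 2** There is an $\alpha_0>0$ such that, for every fixed $0<\alpha<\alpha_0$ and $K=\lfloor\alpha n\rfloor$, with probability $1-o(1)$
$$\rho_K-0.44/\sqrt n\ \le\ R(K)\ \le\ \rho_K-0.19/\sqrt n .$$

**Proof** If $\alpha_0$ is small enough, then whenever $\sqrt n/\alpha_0\le K'\le2\alpha_0n$, each of the inequalities
$$R(K')>\rho_{K'}-0.4398/\sqrt n,\qquad R(K')\le\rho_{K'}-0.194/\sqrt n$$
holds with probability at least $1/2$. Otherwise some sequence satisfying $(*)$ would contradict Theorem 1 or 2.

Let $K^\pm=\lfloor(1\pm\tau)\alpha n\rfloor$, with $\tau>0$ so small that $|\rho_{K^\pm}-\rho_K|<10^{-4}/\sqrt n$ for large $n$. Then each of
$$\Gamma(\rho_K-0.44/\sqrt n)>K^+,\qquad\Gamma(\rho_K-0.19/\sqrt n)\le K^-$$
has probability at least $1/2$.

Moving one point changes $\Gamma$ by $O(1)$, since the points in a disc of radius $r$ can be dominated by $O(1)$ of them. By the bounded differences inequality [Mc], $\Gamma$ is within $n^{2/3}$ of its mean with probability $1-o(1)$. As $|K^\pm-K|=\Omega(n)$, the Corollary follows. $\square$

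## 6. Discussion

Under $(*)$, the sweep heuristic is within $O(n^{-1/2})$ of the optimal radius, and no algorithm can improve on the honeycomb value by more than that order. Our constants do not match, however, and the following questions remain.

(a) Does $\sqrt n\,(\rho_K-R(K))$ converge? The sweep never looks ahead, so we do not expect $\nu/2$ to be the limit. The usual gluing arguments meet an obstacle: the area enclosed by a fixed ring of centers is fixed, so shrinking one hole tends to enlarge others.

(b) What happens when $K$ is of order $\sqrt n$? Covering the entire square requires radius $\rho_K+\Theta(1/K)$ [Ve]. At this rate of growth, the loss at the boundary and the gain found here have the same order and opposite signs.

(c) What is the second term in higher dimensions? Both of our bounds use the equality between the number of coordinates of a center and the number of holes per center. For the body-centered cubic lattice these numbers are three and six.

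Our theorems concern the min-max objective only. In particular, Theorem 3 does not say that $n/\log n$ is a barrier for the sum of the distances, where one badly served point has little effect.
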